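# Dense-choice Counter Machines with a testable free counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary reachability of a Dense-choice Counter Machine with reversal-bounded counters and one free counter is known to be definable in the additive theory of reals and integers, provided that the free counter is compared only with 0. We remove this proviso. We also allow further bounded counters, as long as no transition gives a fractional update to two counters that are not reversal-bounded. If the number of such counters is fixed and all integers are written in unary, the formula is existential and of polynomial size, and reachability is NP-complete. We then study the seven cases left open for two and three purely dense-choice counters. Five are undecidable. The other two are decidable when every fractional update is $\pm\delta$.

## 1 Introduction

Two discrete counters suffice to simulate any computation [13], so decidability requires restrictions. A classical one bounds the number of times a counter switches between increasing and decreasing. Machines with such *reversal-bounded* counters and one unrestricted, or *free*, counter have Presburger-definable reachability relations [11]. Hague and Lin [10] showed how to obtain small existential formulae for them.

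Real-valued counters behave differently. Reachability is decidable in polynomial time for one continuous counter with comparisons to constants [5]. Continuous counters without tests have been studied in fixed dimension [1], and can be added to many decidable models [3]. None of these results covers a counter that has integer steps, fractional steps and tests, and whose movements are recorded by other counters. Such recording is dangerous: it makes reachability of a given cost vector undecidable for priced timed automata [9].

Dense-choice Counter Machines (DCM) combine these features. At each step, counters change by integers or by multiples of a non-deterministically chosen $\delta\in\,]0,1[$. Xie, Dang, Ibarra and San Pietro [20] proved that the binary reachability of a DCM with reversal-bounded counters and one free counter is definable in $\mathrm{FO}(\mathbb R,\mathbb Z,+,<)$. Bouchy, Finkel and San Pietro [7] extended this to reversal-bounded counters that are compared with integer constants, and proved a converse.

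In both results the free counter is compared only with 0. For a free counter with other tests, [7] requires it to be bounded and the remaining counters to be discrete. The case of dense-choice reversal-bounded counters is left open there, even when the free counter is bounded.

**Our contributions.** Theorem 2.5 proves definability when *all* counters are dense-choice and are compared with constants. The free counter need not be bounded. Any number of bounded counters may be added, provided that each transition gives a fractional update to at most one counter that is not reversal-bounded.

The proof does not use the theorem of [20]. Its main step replaces a run of any length by a relaxed run with a bounded number of fractional values. With a fixed number of free counters and unary integers, this gives a polynomial-size formula and NP-completeness.

We then turn to the seven open entries in the table of [7]. Five are undecidable, and one of these shows that the condition on fractional updates cannot be dropped. The other two are decidable when all fractional updates are $\pm\delta$. In particular, under that assumption, state reachability is decidable for three purely dense-choice counters with zero tests.

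## 2 Dense-choice Counter Machines

**Notations.** We write $\{x\}=x-\lfloor x\rfloor$. A *mixed formula* is a formula of the decidable logic $\mathrm{FO}(\mathbb R,\mathbb Z,+,<)$ [19]. It is *existential* if it is an existentially quantified Boolean combination of linear inequalities over real and integer variables. Relative interiors of convex polyhedra satisfy [16, §6]

$$\mathrm{ri}(K+K')=\mathrm{ri}\,K+\mathrm{ri}\,K',\qquad \mathrm{ri}(K\cap K')=\mathrm{ri}\,K\cap\mathrm{ri}\,K', \tag{1}$$

the second identity holding whenever its right side is non-empty.

### 2.1 Definitions

**Definition 2.1.** A *$k$-DCM* with $n$ counters is a pair $\mathcal M=\langle S,T\rangle$ of finite sets of states and transitions. A transition is a tuple $t=(s,\mathbf g,\mathbf b,\boldsymbol\mu,s')$, where $\mathbf b,\boldsymbol\mu\in\mathbb Z^n$ and $b_i\mu_i=0$ for all $i$. Each guard $g_i$ is *true*, $x_i<c$, $x_i=c$ or $x_i>c$, with $c\in\{0,\dots,k\}$. The transition leads from $(s,\mathbf x)$ to $(s',\mathbf x')$, where $\mathbf x,\mathbf x'\in\mathbb R_+^n$, if $\mathbf x\models\mathbf g$ and

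$$\mathbf x'=\mathbf x+\mathbf b+\delta\boldsymbol\mu\quad\text{for some }\delta\in\,]0,1[.$$

This is the model of [7], whose factor $\lambda_i$ is our $b_i+\mu_i$. A DCM is a $0$-DCM. A counter is *purely dense-choice* if $b_i$ is always 0, and *discrete* if $\mu_i$ is always 0. The machine has *unit factors* if every $\mu_i$ is in $\{-1,0,1\}$, as with the modes of [20].

Each counter is declared either *reversal-bounded* (r.b.) or *free*, and a free counter may be declared *bounded*. We consider only runs in which:

- the non-zero updates of each r.b. counter change sign at most $r$ times, for a given $r$;
- each bounded counter stays at most $k$.

This includes machines that obey such bounds by themselves. We write $\leadsto$ for the resulting *binary reachability* relation. The *state reachability problem* asks whether a given state can be reached from another, starting with all counters at 0.

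The machine is *uncoupled* if every transition has $\mu_i\neq0$ for at most one free counter. This is automatic when there is one free counter. The *regions* of a counter are $\{0\},\,]0,1[,\,\{1\},\dots,\{k\},\,]k,\infty[$.

**Example: a regulated reservoir.** A free counter holds a water level, and the controller switches pumps according to the tests $x<1$ and $x>2$. Reversal-bounded counters record how much each pump has moved. The level may cross both thresholds arbitrarily often. Theorem 2.5 covers this system, whereas the results of [7, 20] do not.

### 2.2 Reversal-bounded DCM with testable free counters

The result to be improved is the following.

**Proposition 2.2** ([7, 20]). *The binary reachability of a $k$-DCM with r.b. counters and one free counter, the latter compared only with 0, is definable by a mixed formula.*

We first leave the r.b. counters aside. Until Theorem 2.5, $\mathcal M$ is an uncoupled $k$-DCM whose $p$ counters are all free, and all bounded except possibly $x_1$. As for timed automata [2], we separate integer and fractional parts.

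**Letters.** A step by $t$ from $\mathbf x$ to $\mathbf x'$ has a *letter* $\theta=(t,\mathbf e,Z,Z',\sigma)$. Here $\mathbf e=\lfloor\mathbf x'\rfloor-\lfloor\mathbf x\rfloor$, and $Z,Z'$ are the sets of counters with integer values before and after the step. If $\mu_i\ne0$, then $\sigma$ is the sign of $\{x'_i\}-\{x_i\}$. If $\boldsymbol\mu=\mathbf 0$, then $\sigma=0$.

Let $\Theta$ be the set of tuples that satisfy the following necessary conditions, and let $m=|\Theta|$.

- $e_j=b_j$ whenever $\mu_j=0$, and $\sigma=0$ if $\boldsymbol\mu=\mathbf0$.
- If $\mu_i\ne0$, then $e_i+\sigma/2$ lies strictly between $0$ and $\mu_i$.
- If $\sigma=0$, then $Z=Z'$. Otherwise $Z$ and $Z'$ differ at most on that counter $i$, with $i\notin Z'$ if $\sigma=1$ and $i\notin Z$ if $\sigma=-1$.

A letter with $\sigma\neq0$ is an upward or downward *move* of counter $i$.

Fix configurations $(s,\mathbf x)$ and $(s',\mathbf x')$. A word $w\in\Theta^*$ is *legal* for them if:

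- its transitions form a path from $s$ to $s'$;
- its sets $Z,Z'$ match one another and the two configurations;
- its vectors $\mathbf e$ sum to $\lfloor\mathbf x'\rfloor-\lfloor\mathbf x\rfloor$;
- non-negativity, the bounds and the guards hold at every position.

The last condition makes sense because it depends only on the integer parts and on the sets $Z$.

**Fillings.** The moves of counter $i$ cut the positions $0,\dots,|w|$ into intervals, called its *plateaus*. A plateau is *null* if $i\in Z$ on it, and *open* otherwise. It is *inner* if it is neither the first nor the last plateau of its counter.

A *filling* $f$ gives each plateau a value in $[0,1]$, subject to three conditions:

- Null plateaus have value 0.
- The first and last plateaus of counter $i$ have values $\{x_i\}$ and $\{x_i'\}$.
- At each move, the *jump* (value after minus value before) is zero or has sign $\sigma$.

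The filling is *strict* if all open plateaus have values in $]0,1[$ and all jumps are non-zero. Its *total* $D_\theta$ is the sum of the jumps at the occurrences of $\theta$. It is 0 if $\theta$ is not a move.

Strict fillings are exactly the sequences of fractional parts of the runs from $(s,\mathbf x)$ to $(s',\mathbf x')$ with word $w$. Indeed, a strict jump lies in $]-1,1[$ and has sign $\sigma$, so the second condition on $\Theta$ says precisely that $0<\delta<1$.

Let $n_\theta$ count the occurrences of $\theta$, and let $d_t$ be the sum of the values of $\delta$ used by $t$. If $t$ has $\mu_i\ne0$, then

$$\mu_i\,d_t=\sum_{\theta\text{ with transition }t}(n_\theta\, e_i+D_\theta). \tag{2}$$

The *kind* of an inner open plateau is the pair $(\theta,\theta')$ of moves that bound it. Such a plateau is *slack* if its value is in $]0,1[$ and both adjacent jumps are non-zero. A *block* is a maximal sequence of consecutive plateaus of one counter that share a value in $]0,1[$. Put $N=3m^2+m+2p$.

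**Lemma 2.3.** *A legal word $w$ has a strict filling with totals $\mathbf D$ if and only if it has a filling $f$ with totals $\mathbf D$ such that*

*(a) $D_\theta\neq0$ for every move $\theta$ occurring in $w$;*

*(b) every kind occurring in $w$ is the kind of a slack plateau.*

*In that case $f$ can be chosen with at most $N$ blocks.*

*Proof.* Suppose that $f^*$ is strict with totals $\mathbf D$. All jumps at a given move have the same sign, so (a) holds.

Choose one plateau of each kind. Freeze these plateaus, their neighbours, and the first and last plateaus of each counter. At most $3m^2+2p$ plateaus are frozen. The fillings with totals $\mathbf D$ that agree with $f^*$ on the frozen plateaus form a non-empty polytope. Let $f$ be a vertex of it. The chosen plateaus are slack in $f$, so (b) holds.

Consider a block of $f$ without frozen plateaus. Its value is in $]0,1[$, and the jumps at its two ends are non-zero. Hence all such blocks can be shifted independently, by small amounts of either sign, without violating any inequality. If there were more than $m$ of them, some non-zero combination of shifts, and its opposite, would preserve the $m$ totals. This is impossible at a vertex. So $f$ has at most $N$ blocks.

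Conversely, let $f$ satisfy (a) and (b). We first build a strict filling $f^*$, ignoring the totals. Cut the moves of each counter into maximal series of equal sign. Each series has a top plateau and a bottom plateau, and all its plateaus except possibly the bottom one are open. Give inner top plateaus the value $1-\eta$. Give inner bottom plateaus the value $0$ if they are null, and $\eta$ otherwise.

For small $\eta>0$, the top of each series is strictly above its bottom. This is clear if one end is inner, because prescribed values are below 1 and are positive on open plateaus. If neither end is inner, it follows from the existence of $f$ and from (a). Linear interpolation along each series now gives $f^*$.

For $0<\varepsilon\le1$, the filling $(1-\varepsilon)f+\varepsilon f^*$ is strict. It differs from $f$ only on inner open plateaus. These affect the totals only through the sum of their values within each kind. For each kind $\kappa$, subtract

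$$\varepsilon\sum_{\pi\text{ of kind }\kappa}(f^*_\pi-f_\pi)$$

from the value of one plateau of kind $\kappa$ that is slack in $f$. This restores the totals $\mathbf D$. The inequalities involving a corrected plateau are strict in $f$, so they stay strict for small $\varepsilon$. The other inequalities are untouched by the correction. ∎

**Lemma 2.4.** *Given $s,s'$, one can compute an existential mixed formula in $\mathbf x,\mathbf x',(n_t,d_t)_{t\in T}$ that holds exactly when some run from $(s,\mathbf x)$ to $(s',\mathbf x')$ fires each $t$ exactly $n_t$ times, with values of $\delta$ summing to $d_t$. For fixed $p$ and unary integers, this takes polynomial time.*

*Proof.* Take real variables $\alpha_1,\dots,\alpha_N\in\,]0,1[$. We label plateaus by symbols from $\{0,1,\alpha_1,\dots,\alpha_N\}$, always labelling null plateaus by 0. Each occurrence of a move then gives a triple $\ell=(v,\theta,v')$, where $v$ and $v'$ are the adjacent labels.

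A pushdown automaton can guess initial integer parts, an initial set $Z$, a legal word and a labelling. Its control stores:

- the state of $\mathcal M$ and the set $Z$;
- the integer parts, that of $x_1$ being truncated at $k+1$;
- for each counter, the current label and the latest triple.

The stack holds the excess of $\lfloor x_1\rfloor$ over $k+1$. The automaton outputs symbols whose numbers of occurrences record:

- the integer parts, the set $Z$ and the labels at both ends of the word;
- the number $n_\theta$ of each letter and the number $n_\ell$ of each triple;
- the number $n_{\ell,\ell'}$ of inner open plateaus bounded by $\ell$ and $\ell'$.

The Parikh image of a pushdown automaton has an existential Presburger formula computable in polynomial time [18]. We conjoin this formula with the following conditions, in which labels stand for their values unless stated otherwise.

1. The recorded data at the two ends agree with $\mathbf x$ and $\mathbf x'$.
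2. If $n_\ell>0$ for $\ell=(v,\theta,v')$, then $\sigma\,(v'-v)\ge0$, where $\sigma$ is the sign in $\theta$.
3. If $v,v'$ are distinct symbols, not both in $\{0,1\}$, then $n_\ell\le1$.
4. $D_\theta=\sum_{\ell=(v,\theta,v')}n_\ell\,(v'-v)$.
5. Conditions (a) and (b) hold. For (b): whenever $n_{\ell,\ell'}>0$ for some $\ell=(u,\theta,v)$ and $\ell'=(v,\theta',v')$, this also holds for a pair with the same $\theta,\theta'$ in which $0<v<1$, $u\ne v$ and $v\ne v'$.
6. $n_t$ is the sum of the $n_\theta$ with transition $t$. If $t$ has $\boldsymbol\mu\ne\mathbf0$, then (2) holds. Otherwise $0<d_t<n_t$ or $n_t=d_t=0$.

Condition 4 is expressible linearly. Each summand is $0$ or $\pm n_\ell$, or else condition 3 gives $n_\ell\in\{0,1\}$ and a case distinction applies.

A solution yields a legal word and a filling satisfying (a) and (b). By Lemma 2.3, it yields a run with the required $n_t$ and $d_t$.

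Conversely, given a run, take the filling of Lemma 2.3 with at most $N$ blocks. Label its blocks by distinct symbols $\alpha_j$, and the other plateaus by their values, 0 or 1. Each block is entered and left at most once, so condition 3 holds. The other conditions hold by construction.

For fixed $p$ and unary integers, $m$, $N$ and the automaton have polynomial size. ∎

We now restore the r.b. counters, using the usual division of a run into phases [10, 11].

**Theorem 2.5.** *Let $\mathcal M$ be an uncoupled $k$-DCM with any number of r.b. counters and with $p$ free counters, at most one of which is not bounded. For all states $s,s'$, the relation $(s,\mathbf x)\leadsto(s',\mathbf x')$ is effectively definable by an existential mixed formula. If $p$ is fixed and all integers, including $k$ and $r$, are written in unary, the formula is computable in polynomial time.*

*Proof.* Let $\mathbf y$ be the vector of the $q$ r.b. counters. Call a step *critical* if it reverses one of them or moves it to another region. Each r.b. counter has at most $r+1$ monotone stretches, each with at most $2k+1$ changes of region. So a run has at most $q(r+1)(2k+2)$ critical steps. It therefore splits into

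$$H=2q(r+1)(2k+2)+1$$

phases, each of which is a single critical step or a possibly empty sequence of non-critical steps.

Delete the r.b. counters from $\mathcal M$ and take $H$ copies of the result. Link each state of copy $h$ to the same state of copy $h+1$ by an idle transition. Apply Lemma 2.4 from $s$ in the first copy to $s'$ in the last. This provides variables $n_{t,h},d_{t,h}$ for transition $t$ in phase $h$. Let $\mathbf y^0=\mathbf y$ and

$$\mathbf y^h=\mathbf y^{h-1}+\sum_t\bigl(n_{t,h}\,\mathbf b(t)+d_{t,h}\,\boldsymbol\mu(t)\bigr),$$

where the vectors are restricted to the r.b. counters. We require the following.

- Every $\mathbf y^h$ is non-negative, and $\mathbf y^H=\mathbf y'$.
- Each r.b. counter is assigned a direction in each phase, and this direction changes at most $r$ times.
- If $n_{t,h}>0$, the non-zero updates of $t$ on r.b. counters follow the directions of phase $h$.
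- If $n_{t,h}>0$, then $\mathbf y^{h-1}$ satisfies the guards of $t$ on r.b. counters. So does $\mathbf y^h$, unless $\sum_{t'}n_{t',h}=1$.

Every run satisfies these conditions with the phases described above.

Conversely, suppose they hold, and replay on all counters the run given by Lemma 2.4. Within phase $h$, each r.b. counter moves monotonically from its value in $\mathbf y^{h-1}$ to its value in $\mathbf y^h$. Guards and non-negativity define intervals, so they hold whenever they are needed. The directions bound the number of reversals by $r$.

The added conditions have size polynomial in $H$ and in the size of $\mathcal M$. ∎

The case $p=1$ removes the restriction in Proposition 2.2 and answers the question of [7].

## 3 Decidability and undecidability results

The table below concerns purely dense-choice free counters. These have only zero tests, except in the second column of results. The entry U or D means that state reachability is undecidable or decidable, and C means that binary reachability is effectively definable.

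Bold entries are open in the 2009 version of [7], and the others are quoted from it. Starred entries assume unit factors. The new U entries hold already with unit factors.

| free counters | DCM | bounded $k$-DCM | DCM + r.b. | DCM + $k$-testable r.b. |
|---|---|---|---|---|
| 1 | C | C | C | C |
| 2 | D | **C**\* | **U** | **U** |
| 3 | **D**\* | **U** | **U** | **U** |
| 4 | U | U | U | U |

### 3.1 Undecidability for coupled counters

To *pour* along a vector $\boldsymbol\mu$ with a single entry $-1$ is to loop on the update $\delta\boldsymbol\mu$, and to leave when the decreasing counter is 0. A pour adds $v\boldsymbol\mu$, where $v$ is the initial content of that counter.

**Proposition 3.1.** *State reachability is undecidable for DCM with unit factors, two purely dense-choice free counters, and r.b. counters making one reversal. This remains true if the free counters may not exceed 1.*

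*Proof.* As in [9], we obtain multiplication by accumulating one real number repeatedly. It is undecidable whether a system of equations of the forms $a=1$, $a+b=c$ and $ab=c$ has a solution in $\mathbb N$ [12]. The machine guesses each unknown by unit increments, keeping one discrete copy per occurrence. It checks the linear equations by decrements and zero tests.

A *round* pours $x_1$ into $x_2$ and back. During the first pour it can also add the content of $x_1$ to another counter, or subtract it. To check $ab=c$, the machine takes fresh r.b. counters $y,z$ and proceeds as follows, counting rounds with the discrete copies.

1. Put an arbitrary $\alpha\in\,]0,1[$ in $x_1$.
2. Perform $b$ rounds adding to $y$, and $c$ rounds adding to $z$.
3. Empty $x_1$ and pour $y$ into it. Now $x_1=b\alpha$.
4. Perform $a$ rounds subtracting from $z$, test $z=0$, and empty $x_1$.

The check can succeed exactly when $c\alpha=ab\alpha$. Choosing $\alpha<1/(b+1)$ keeps both free counters below 1. ∎

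Thus Theorem 2.5 fails if two bounded counters are coupled. It also fails with two unbounded discrete counters [13].

**Proposition 3.2.** *State reachability is undecidable for $1$-DCM with unit factors and three bounded purely dense-choice counters.*

*Proof.* We simulate a two-counter machine with Minsky's prime encoding [13]. The values $a,b$ are represented by $(v,0,0)$ with $v=2^{-a}3^{-b}$. Initially, $x_1$ is increased until it equals 1.

- Pouring along $(-1,1,1)$, $(1,-1,0)$ and $(1,0,-1)$, in this order, doubles $v$.
- Pouring along $(-1,1,1)$, $(1,1,-1)$ and $(1,-1,0)$ triples $v$.

Surround these gadgets with the test $x_2=x_3=0$. Reversing their transitions and negating their vectors gives gadgets for the inverse relations, that is, for division by 2 and by 3. These implement increments.

For a zero test, pour along $(-1,1,1)$ and then along $(1,0,-1)$, which turns $(v,u,0)$ into $(v,u+v,0)$. Repeat until $x_2=1$, counting repetitions modulo 6, and then empty $x_2$. There are exactly $2^a3^b$ repetitions, so the control learns whether $a=0$ and whether $b=0$.

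A decrement is a multiplication, performed after the test has shown it to be allowed. The correct simulation never exceeds 1. ∎

### 3.2 Decidability with two bounded counters

**Proposition 3.3.** *The binary reachability of a $k$-DCM with unit factors and only two counters, both bounded, is effectively definable by a mixed formula.*

*Proof.* Fix an initial valuation $(u,v)$, and put $A=\mathbb Z+\{0,\pm u,\pm v,\pm(u+v),\pm(u-v)\}$. Call a convex polygon, possibly degenerate, *regular* if:

- its edges have directions in $\{-1,0,1\}^2$;
- the forms $x_1$, $x_2$, $x_1+x_2$, $x_1-x_2$ take values in $A$ at its vertices.

The point $(u,v)$ is regular. Adding a segment $\mathbf b+[0,1]\boldsymbol\mu$ preserves regularity, since the new vertices are integer translates of old ones.

Intersecting with a closed box with integer corners also preserves regularity. A new vertex is either a corner of the box or the crossing of an edge with a side of the box. At such a crossing one coordinate is an integer and the other is in $A$, so all four forms are in $A$.

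Annotate a path with the regions of both counters at each position. By (1), the set of valuations reached along it is empty or is the relative interior of a regular polygon in $[0,k]^2$. There are at most $K=2^{81(k+1)^2}$ such polygons. If a state and a polygon occur together twice, the part of the path between them can be removed without changing the final set.

Hence runs of length at most $|S|K$ suffice, independently of $(u,v)$. Runs of bounded length are definable. ∎

Integer steps are allowed here. So the entry U that the 2009 version of [7] gives for two bounded dense-choice counters does not hold with unit factors.

### 3.3 Decidability with three purely dense-choice counters

A *dyadic automaton* has finitely many states and one register $y\in[0,1]$. Each transition is labelled by a Boolean combination of constraints

$$y\sim c,\qquad y'\sim c,\qquad y'\sim\pm2^ay+c,$$

where $a\in\mathbb Z$, $c\in\mathbb Q$, ${\sim}\in\{<,=\}$, and $y'$ is the next value of the register.

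**Lemma 3.4.** *It is decidable whether a dyadic automaton has a run between two given states.*

**Theorem 3.5.** *State reachability is decidable for DCM with unit factors and three purely dense-choice counters, tested only against 0.*

Both proofs are in the appendix, and we outline the idea here. Only the ratios between counters matter. When one counter is zero, a single ratio describes the configuration. Unit factors transform it by $\rho\mapsto1/\rho$ and $\rho\mapsto\rho\pm1$, and Minkowski's question-mark function turns these into dyadic affine maps.

Stretches of a run in which all counters are positive introduce inequalities between such maps. Lemma 3.4 handles these by a vertex argument and a pushdown simulation. Automata-based algorithms for the action of $\mathrm{SL}(2,\mathbb Z)$ on vectors, without tests or inequalities, were given by Potapov and Semukhin [14].

**Remark.** Unit factors are necessary in Theorem 3.5. Quartz et al. [15, Theorem 3.2] prove it undecidable whether some product of given non-singular $2\times2$ integer matrices maps a given rational line to another.

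Two counters, with signs kept in the control, can hold a vector up to scale. Each such matrix is a product of swaps, sign changes, additions of one coordinate to the other, and multiplications of a coordinate by a positive integer. With arbitrary factors, these are all performed by pouring through the third counter, switching a sign when a counter empties. After a change of basis, the target line is checked by a zero test.

## 4 Logical characterization and complexity

A machine *defines* the set of tuples held by some designated counters in a designated state, when it is started with all counters at 0.

**Corollary 4.1.** *A subset of $\mathbb R_+^d$ is defined by a machine satisfying the hypotheses of Theorem 2.5 if and only if it is definable by a mixed formula.*

*Proof.* One direction is Theorem 2.5. The other is the theorem of [7] that every mixed formula is defined by a reversal-bounded DCM. ∎

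**Corollary 4.2.** *Fix $p$. The following problem is NP-complete: given a machine as in Theorem 2.5 with unary integers, states $s,s'$ and an existential mixed formula $\Phi$, is there a pair with $(s,\mathbf x)\leadsto(s',\mathbf x')$ and $\Phi(\mathbf x,\mathbf x')$?*

*Proof.* Theorem 2.5 reduces the problem in polynomial time to the satisfiability of an existential mixed formula. This is in NP: guess the truth values of the inequalities, and then a certificate for the resulting mixed integer linear system.

Hardness holds already for discrete counters. Starting from $\mathbf 0$, the machine guesses a Boolean assignment by incrementing or not one counter per variable. It then checks each clause of a CNF formula by guards. ∎

## 5 Conclusions and future work

Comparing the free counter with constants preserves definability, even when dense-choice r.b. counters record its movements. Further bounded counters are harmless if the machine is uncoupled, whereas two coupled ones already give undecidability in the presence of r.b. counters. With unit factors, all seven open entries of the table of [7] are now determined.

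**Future work.** We have not treated two bounded coupled counters with arbitrary factors and no r.b. counters. We also give no complexity bound for Theorem 3.5.

## Appendix: Proofs

**Lemma 3.4.** *It is decidable whether a dyadic automaton has a run between two given states.*

*Proof.* Add new source and target states so that runs begin and end with the value 0. Split each label along the lines occurring in it. Each label $P$ is then a point, an open segment or an open convex polygon.

The edges of its closure $\overline P$, a segment being its own edge, are horizontal, vertical or *slanted*. A slanted edge lies on a line $y'=\pm2^ay+c$. Multiply the register by a common denominator, so that all these $c$ and the coordinates of all vertices are integers. The register now ranges over some interval $[0,B]$.

*Tagged runs.* A tagged value is a pair $(y,\sigma)$ with $\sigma\in\{-1,0,1\}$. A label $P$ allows a *tagged step* from $(y,\sigma)$ to $(y',\sigma')$ if $(y,y')\in\overline P$ and some $(u,u')\in P$ satisfies

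$$\operatorname{sign}(u-y)=\sigma,\qquad\operatorname{sign}(u'-y')=\sigma'.$$

The allowed pairs of tags depend only on the smallest face of $\overline P$ containing $(y,y')$. In particular, tagged steps are described by Boolean combinations of linear inequalities.

A path with a tagged run $(y_j,\sigma_j)_j$ also has an ordinary run. Indeed, each step provides a vector $(u-y,u'-y')$, and adding a small positive multiple of it to $(y,y')$ gives a point of $P$. Consecutive vectors have the same sign on their shared coordinate. We can therefore rescale them successively by positive factors so that they agree there. This gives numbers $\eta_j$ such that $(y_j+\varepsilon\eta_j)_j$ is a run for small $\varepsilon>0$.

*A normal form.* Suppose a path with labels $P_1,\dots,P_L$ has a run $(u_j)_j$. Let $(y_j)_j$ be a vertex of the polytope defined by $(y_{j-1},y_j)\in\overline{P_j}$ for all $j$. With the tags $\operatorname{sign}(u_j-y_j)$, it is a tagged run.

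Call a step *rigid* if it lies on a slanted edge of its label's closure. Cutting at the non-rigid steps divides the values into pieces. We claim that every piece contains an integer.

Suppose that some piece does not. It is then neither the first nor the last piece. Each of its rigid steps lies in the relative interior of its edge. Each of the two steps bounding it lies either inside a two-dimensional label, or in the relative interior of an edge along which only the piece's coordinate varies. So the whole piece can slide in both directions along its slanted edges. This contradicts the choice of a vertex.

Consequently, at most one non-rigid step separates consecutive integer values. There are finitely many tagged configurations with integer values. It thus suffices to decide whether two of them are joined by rigid steps and at most one other step, and then to take a transitive closure.

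*Pushdown simulation.* A rigid step performs $y:=\pm2^ay+c$ under a condition on the tags and on comparisons of $y$ with integers. Both it and its inverse preserve dyadic rationals.

Keep in the control the integer part, the tag, and whether the fractional part is zero. If the fractional part is $0.z1$ in binary, keep the word $z$ on a stack, with its most significant digit on top. Doubling pops a digit and halving pushes one. Negation uses the identity $1-0.z1=0.\bar z1$, and is implemented by a control flag that complements the stack digits.

Rigid steps are thus simulated by a pushdown system. The sets of successors and predecessors of a pushdown configuration are effectively regular [6, 8]. Linear inequalities between two bounded dyadic numbers are recognized by finite automata that read their expansions in parallel. Hence we can decide whether the successors of the first configuration meet the predecessors of the second, or are linked to them by one tagged step. ∎

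**Theorem 3.5.** *State reachability is decidable for DCM with unit factors and three purely dense-choice counters, tested only against 0.*

*Proof.* A run from $\mathbf 0$ can be scaled down, so we may allow every $\delta>0$. Store in the state the *support* of the valuation, that is, the set of non-zero counters. Guards then disappear, and each step must produce the support of its target state. Call a state *interior* if its support is full. By emptying the counters at the end, we may assume that neither the source nor the target is interior.

*Excursions.* A *macro-transition* carries a set $\Lambda$ of vectors, and adds $\sum_{\boldsymbol\mu\in\Lambda}a_{\boldsymbol\mu}\boldsymbol\mu$ with all $a_{\boldsymbol\mu}>0$. Ordinary transitions are the case $|\Lambda|=1$.

Following the acceleration of cycles in continuous systems [4], add a loop labelled $\Lambda$ to an interior state whenever some closed walk from it, through interior states, uses exactly the vectors in $\Lambda$. These loops do not change reachability. To simulate one, repeat the walk $J$ times, spreading each $a_{\boldsymbol\mu}$ evenly over the occurrences of $\boldsymbol\mu$. The run stays within $O(1/J)$ of the segment joining two strictly positive vectors. It is therefore strictly positive for large $J$.

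Consider a stretch of a run between two non-interior states, with only interior states in between. Collapse, state by state, the part between the first and last visit into a loop. This leaves at most $2|S|+1$ macro-transitions. Call any sequence of this shape and length an *excursion*. There are finitely many excursions, and they can be listed.

*Codes.* Let $\varphi(\rho)={?}(\rho/(1+\rho))$, where ? is Minkowski's function [17]. It is an increasing homeomorphism from $[0,\infty]$ to $[0,1]$, and satisfies

$$\varphi(1/\rho)=1-\varphi(\rho),\qquad\varphi(\rho+1)=\tfrac12\bigl(1+\varphi(\rho)\bigr). \tag{3}$$

By Euclid's algorithm, it maps rationals to computable dyadic rationals.

In a state with support $\{i,j\}$, where $i<j$, the *code* of a valuation is $\varphi(x_i/x_j)$. In states with smaller support, the code is 0. A non-interior state and a code determine the valuation up to positive scaling. By Lemma 3.4, it remains to show that each excursion relates codes by a computable label of a dyadic automaton.

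Fix an excursion with sets $\Lambda_1,\dots,\Lambda_L$. Let $F_j$ be the closed face of $\mathbb R_+^3$ given by the support after step $j$. For an initial valuation $\mathbf v$, put

$$C_0=\mathbb R_+\mathbf v,\qquad C_j=(C_{j-1}+\operatorname{cone}\Lambda_j)\cap F_j .$$

By (1), the set of valuations reached from positive multiples of $\mathbf v$ is empty or equals $\mathrm{ri}\,C_L$.

If $\mathbf v$ has at most one non-zero coordinate, this set is a fixed rational cone, and the label needs only constants. Assume then that $\mathbf v$ has two non-zero coordinates, with ratio $\rho$. The values of $\rho$ that enable the excursion form a computable interval with rational or infinite ends, by projection of a rational polyhedral cone.

*Generators.* Call a ray depending on $\rho$ *mobile* if it has a fixed support of size two, and its ratio is obtained from $\rho$ by a fixed sequence of the operations $z\mapsto1/z$ and $z\mapsto z\pm1$, with positive intermediate results.

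We claim that $]0,\infty[$ can be effectively cut into finitely many rational intervals and points, on each of which $C_j$ is generated by a fixed list of mobile rays and constant rational rays.

This is clear for $j=0$. For the induction, put $K=(C_{j-1}+\operatorname{cone}\Lambda_j)\cap\mathbb R_+^3$. Let $\mathbf u$ span an extreme ray of $K$ that is not a coordinate axis. Write $\mathbf u$ as a positive combination of linearly independent vectors, taken from $\Lambda_j$ and from the generators of $C_{j-1}$.

Three vectors cannot be used. Otherwise $\mathbf u$ would be interior to $C_{j-1}+\operatorname{cone}\Lambda_j$, and could be moved within its face of $\mathbb R_+^3$, which has dimension at least two. Two generators of $C_{j-1}$ cannot be used either, since both lie in $K$. So $\mathbf u$ is, up to scale, one of the following:

- a generator of $C_{j-1}$;
- an extreme ray of $\operatorname{cone}(\boldsymbol\mu,\boldsymbol\mu')\cap\mathbb R^3_+$ for some $\boldsymbol\mu,\boldsymbol\mu'\in\Lambda_j$, which is constant;
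- the *exit* $\mathbf c+\tau\boldsymbol\mu$ of a generator $\mathbf c$, where $\boldsymbol\mu\in\Lambda_j$ and $\tau>0$ is maximal subject to non-negativity.

All these vectors belong to $K$. Together with the axes contained in $K$, they therefore generate $K$.

The exit of a constant ray is constant. Let $\mathbf c$ be mobile, say $\mathbf c=(c_1,c_2,0)$. If it has an exit, then $\mu_3\ge0$. Suppose by symmetry that the first coordinate vanishes there. Because factors are units, $\mu_1=-1$ and the exit is

$$(0,\;c_2+\mu_2c_1,\;\mu_3c_1).$$

Either this vector lies on an axis, or $\mu_3=1$ and its ratio is $c_2/c_1+\mu_2>0$, so that it is mobile. The applicable case depends only on how $c_1/c_2$ compares with 1, and hence on a comparison of $\rho$ with a rational.

The values of $\rho$ for which a given axis lies in $K$ also form a computable rational interval. Indeed, the initial vectors that reach its unit vector under the closed constraints form a rational polyhedron. Finally, $C_j$ is a face of $K$, so it is generated by those listed rays that lie in $F_j$. This proves the claim.

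*The label.* Restrict $\rho$ to one piece of the partition on which the excursion is enabled. This is a condition comparing $y=\varphi(\rho)$ with rational constants. If the final support has size at most one, the new code is 0.

Otherwise, let $g_1(y),\dots,g_h(y)$ be the codes of the generators of $C_L$, the two axes having codes 0 and 1. By (3), each $g_i$ is a rational constant or has the form $\pm2^ay+c$. A code $y'$ belongs to $\mathrm{ri}\,C_L$ exactly when

$$\bigvee_{i,j}\bigl(g_i(y)<y'<g_j(y)\bigr)\quad\text{or}\quad\bigwedge_i\bigl(y'=g_i(y)\bigr).$$

This is a label of a dyadic automaton, so Lemma 3.4 applies. ∎
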